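# The Price of Policy Memory: Minimax Off-Policy Evaluation for Confounded POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study off-policy evaluation (OPE) from $n$ episodes of length $T$ in tabular POMDPs whose behavior policy acts on the hidden state. Kuang et al. (2025) give error bounds that are polynomial in $T$ for memoryless target policies and exponential in $T$ for history-dependent ones, and they leave the minimax rate open. We determine how this rate depends on the memory of the target policy. We assume spaces of bounded size, uniformly well-conditioned proxies, separated hidden states, logging probabilities of at least $\beta$, and a bounded second moment of the cumulative importance ratio. For policies that read the last $k$ observation-action pairs and for $n\ge T^7$, the minimax error is
$$\frac{T}{\sqrt n}\sqrt{\min\{T,\ \beta^{-k},\ (k+1)\log n\}}$$
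up to powers of $\log T$. Memory therefore costs about $\sqrt{k+1}$ at polynomial sample sizes. At very large sample sizes its cost is exponential in $k$, until it saturates at $\sqrt T$. The lower bound applies to every estimator and uses three states, three observations and three actions.

## 1 Introduction

Logged decisions are often based on information that was never recorded. Confounded POMDPs model this by letting the behavior policy depend on a hidden state, while the policy to be evaluated uses only observations. Under rank conditions, observations act as proxies for the hidden state and the policy value is identified (Tennenholtz et al., 2020; Nair and Jiang, 2021; Shi et al., 2022).

Kuang et al. (2025) analyze the tabular case under a bound $C$ on the second moment of the cumulative importance ratio. For memoryless target policies, their leading error term is of order $T^{1.5}\sqrt{C|\mathcal O||\mathcal A|/n}$. For history-dependent policies, the factor $\sqrt{|\mathcal O||\mathcal A|}$ becomes $(|\mathcal O||\mathcal A|)^{T/2}$. With an additional uniform bound on certain ratio functions, they replace $T^{1.5}$ by $T$, the order known for MDPs.

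These are upper bounds for the two extremes of memory. They raise three questions.

**Q1:** *Is an exponential dependence on the memory of the target policy unavoidable?* **Q2:** *How much memory can a policy have before the rate $T/\sqrt n$ is lost?* **Q3:** *Must the error grow like $\sqrt C$?*

We answer them for a class of uniformly well-conditioned models (Assumptions 1 and 2), with constants that depend on the sizes of the spaces. Let $k$ be the memory of the target policy, and let $\beta$ be a lower bound on the logging probabilities.

First, we prove a lower bound for all estimators. When $n$ is large enough, it is of order $T\sqrt{\min\{T,\beta^{-k}\}/n}$. The exponential dependence is thus real, and a memory of order $\log T$ already forces the rate $T^{1.5}/\sqrt n$.

Second, we give an estimator that matches the lower bound up to powers of $\log T$, for every $k$ and every $n\ge T^7$. In particular, the exponential growth stops at $\sqrt T$, and it does not appear at polynomial sample sizes.

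Third, the error of this estimator grows only logarithmically in $C$. For memoryless policies it is at most of order $T\sqrt{\log(eC)\log^3T/n}$, with no uniform bound on ratio functions.

## 2 Related Work

**OPE in confounded POMDPs.** Tennenholtz et al. (2020) and Nair and Jiang (2021) prove identification in tabular models. Shi et al. (2022), Miao et al. (2022) and Bennett and Kallus (2024) develop estimators based on bridge functions. The closest work is Kuang et al. (2025), whose model and coverage condition we adopt. Our other assumptions are stronger than their rank conditions. This strengthens our lower bound, but it means that our upper bound does not cover every model they allow. Our proofs do not use their results.

**OPE in unconfounded POMDPs.** The guarantees of Uehara et al. (2023) and Zhang and Jiang (2024) deteriorate with the memory of the target policy. Zhu and Lu (2026) reduce this dependence under stability conditions. Zhang and Jiang (2025) obtain a model-based bound of order $T^2/\sqrt n$ for history-dependent policies. They also prove hardness for model-free algorithms, using a policy that reacts to one rare string of actions. Our construction uses a rare string too, but an unknown model parameter triggers it, so the bound applies to all estimators. Jajoo (2026) and Luo et al. (2026) prove exponential lower bounds when the *logging* policy has memory. Our logging policy has none.

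**OPE in MDPs.** Jiang and Li (2016) and Yin and Wang (2020) establish the order $T/\sqrt n$ in tabular MDPs. Under our coverage condition, importance sampling has error at most $T\sqrt{C/n}$ for every $k$ whenever the behavior policy is a known function of recorded variables. In that setting memory is free.

**Techniques.** We use Le Cam's two-point method (Tsybakov, 2009), a one-step correction (Bickel et al., 1993), and eigenvector identification of hidden states (Kuroki and Pearl, 2014; Anandkumar et al., 2012). Lemma 5 adapts the potential argument behind the weight lemma of Braverman et al. (2014).

## 3 Preliminaries

**POMDP setup.** The spaces satisfy $|\mathcal S|=|\mathcal O|\le N$ and $|\mathcal A|\le N$. The equality $|\mathcal S|=|\mathcal O|$ is forced by the two rank conditions of Kuang et al. (2025). An episode has length $T\ge2$ and starts with $(O_0,S_1)\sim\nu$. At step $t$, the state emits $O_t\sim\mathcal T_t(S_t,\cdot)$, an action $A_t$ is chosen, and $(R_t,S_{t+1})\sim P_t(\cdot\mid S_t,A_t)$. Rewards lie in $\{-1,1\}$; rewards in $[-1,1]$ can be randomly rounded to this form. The variables $S_{T+1}$ and $O_{T+1}$ take a single dummy value.

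**OPE with a memory window.** The data are $n$ independent episodes $(O_0,(O_t,A_t,R_t)_{t\le T})$ generated by an unknown behavior policy $\pi^b_t(\cdot\mid S_t)$. Let $H_t=(O_i,A_i)_{1\le i\le t}$. A target policy $\pi_t(\cdot\mid O_t,H_{t-1})$ has *memory* $k\in\{0,\dots,T-1\}$ if it depends on $H_{t-1}$ only through its last $k$ pairs. The goal is to estimate $\mathcal V(\pi)=\mathbb E^\pi\sum_tR_t$.

**Notations.** Unmarked $\mathbb P$ and $\mathbb E$ refer to the behavior policy. For $y=(a,r,s')$, put
$$F_t(s,y)=\pi_t^b(a\mid s)\,P_t(r,s'\mid s,a).$$
A model is a vector $\theta=(\nu,(\mathcal T_t,F_t)_{t\le T})$. We write $\ell_t=\pi_t(A_t\mid O_t,H_{t-1})/\pi_t^b(A_t\mid S_t)$ and $W=\prod_t\ell_t$. The past proxy is $Z_1=O_0$ and $Z_t=(O_{t-1},A_{t-1})$ for $t\ge2$. Unless stated otherwise, constants in $\lesssim$ and $O(\cdot)$ depend only on $N$ and on the numbers $\beta,\sigma$ below.

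## 4 Methods

### 4.1 The model class

Fix $\beta\in(0,1/5]$, $\sigma>0$ and $C\ge2$.

**Assumption 1** (Conditioning). *The following hold for every $t$.*

*(a) $\pi_t^b(a\mid s)\ge\beta$ for all $s,a$.*

*(b) For each $a$, the matrix $\mathbf J_{t,a}(z,o)=\mathbb P(Z_t=z,A_t=a,O_t=o)$ satisfies $\|\mathbf J_{t,a}x\|_2\ge\sigma\|x\|_2$ for all $x$.*

*(c) $\max_y|F_t(s,y)-F_t(\tilde s,y)|\ge\sigma$ whenever $s\ne\tilde s$.*

**Assumption 2** (Coverage). $\mathbb E[W^2]\le C$.

Assumption 2 is Assumption 2(a) of Kuang et al. (2025). Assumption 1(b) implies their rank conditions. It also implies their population singular value bound, with $C_P=1/\sigma$. Indeed, their history-conditioned matrix $\mathbf P_a$ satisfies $\|\mathbf P_ax\|_2\ge\|\mathbf P_ax\|_\infty\ge\|\mathbf J_{t,a}x\|_1$. Assumption 1(c) is a separation condition of the kind used in spectral identification.

Let $\Theta_\pi$ be the set of models satisfying both assumptions for the target $\pi$. The minimax error is
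$$\mathfrak R_n(T,k)=\sup_{\pi\text{ of memory }k}\ \inf_{\widehat{\mathcal V}}\ \sup_{\theta\in\Theta_\pi}\Big(\mathbb E_\theta\big[(\widehat{\mathcal V}-\mathcal V_\theta(\pi))^2\big]\Big)^{1/2}.$$
The outer supremum also ranges over the spaces, and only policies with nonempty $\Theta_\pi$ are included.

### 4.2 A pair of hard instances

Let $\mathcal S=\mathcal O=\mathcal A=\{-1,0,1\}$, and let $O_0=S_1$ be uniform. For each state $s$ define an action law
$$b_s(0)=\beta,\qquad b_s(a)=\tfrac{1-\beta}{2}\big(1+\tfrac{as}2\big)\quad(a=\pm1).$$
Fix an even $L\ge2$ with $L+1\le T/2$, and put $\varepsilon=1/(8\sqrt{nL})$. The models $\theta_0,\theta_1$ have three kinds of steps. Given the state and action, the reward is independent of the next state.

| Step | Observation | Behavior | Mean reward | Next state |
|---|---|---|---|---|
| Clear: $t\le L+1$ odd | $S_t$ | $b_0$ | $S_tA_t/2$ | $A_t$, except for leaks |
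| Blurred: $t\le L$ even | noisy | $b_{S_t}$ | $0$ | see below |
| Payoff: $t\ge L+2$ | $S_t$ | $b_0$ | $1$ if $S_t=0$, else $S_t/2$ | $S_t$ |

At a blurred step, action $0$ leads to state $0$. An action $a=\pm1$ leaves a nonzero state unchanged. It sends state $0$ to $s'=\pm1$ with probability $(1+as'/2)/2$. Hence
$$F_t(0,\cdot)=\tfrac12\big[F_t(1,\cdot)+F_t(-1,\cdot)\big].\tag{1}$$
In state $0$ the action influences the next state. In states $\pm1$ the state influences the action. Equation (1) says that these two mechanisms produce the same logged correlation.

At a blurred step, a nonzero state emits itself or the *flag* $0$, each with probability $1/2$. State $0$ emits a fair sign unless it emits the flag. The models differ in two places:

- Under $\theta_0$, state $0$ emits the flag with probability $\varepsilon$, and there are no leaks.
- Under $\theta_1$, state $0$ never emits the flag. At clear steps $t<L$, action $0$ *leaks* to each of the states $\pm1$ with probability $\varepsilon$.

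**The target policy.** The *default rule* is $b_{A_{t-1}}$ at blurred steps and $b_0$ elsewhere. A blurred step $t$ raises an *alarm* at time $t+1$ if
$$A_{t-1}=0,\qquad O_t=0,\qquad O_{t+1}=A_t\ne0.$$
Fix integers $j\ge2$ and $d\ge1$. Call the positive times among $L+1,L+1-d,L+1-2d,\dots$ *slots*. The target follows the default rule except at a slot $t$ in the following two cases.

1. **Hold.** If an alarm was raised in $(t-jd,t]$, or the preceding $j$ slot actions were all $0$, it plays $0$.
2. **Avoid.** Otherwise, if $t\le L$ and the preceding $j-1$ slot actions were all $0$, it uses the default rule conditioned on $A_t\ne0$.

A condition that refers to more slots than have occurred is false. This policy has memory $jd+1$.

Before the first alarm, the avoid rule prevents $j$ consecutive zeros at slots up to time $L$. After it, every slot action is $0$. The policy thus remembers the alarm beyond its own window by copying it into its actions. At time $L+1$ the last slot action is written into the hidden state, where it determines the remaining rewards.

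### 4.3 Estimation by a one-step correction

Let $\psi(\theta)=\mathcal V_\theta(\pi)/T$ and $X_t=(Z_t,O_t,A_t,R_t,O_{t+1})$. The estimator corrects a pilot model with a statistic $\Phi$ of the whole episode, constructed in Appendix B.

---

**Algorithm 1** OPE for a target policy with memory $k$

**Input:** the data, $\pi$, and $\beta,\sigma,C$.

1. Split the episodes into two halves.
2. Choose $\hat\theta\in\Theta_\pi$ to minimize the largest difference between model and first-half empirical probabilities of $X_t$, over all $t$ and all values.
3. Construct the statistic $\Phi$ of Proposition 1 at $\hat\theta$. Let $\bar\Phi$ be its average over the second half.

**Output:** $\widehat{\mathcal V}=T\,[\psi(\hat\theta)+\bar\Phi-\mathbb E_{\hat\theta}\Phi]$, clipped to $[-T,T]$.

---

The set $\Theta_\pi$ is compact, so the minimum exists. We make no claim of computational efficiency.

## 5 Theoretical Results

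We begin with the lower bound.

**Theorem 1.** *For each $\beta\le1/5$ there are $c(\beta),\sigma_0(\beta)>0$ with the following property. If $N\ge3$, $C\ge2$, $\sigma\le\sigma_0(\beta)$ and $n\ge T^2$, then*
$$\mathfrak R_n(T,k)\ \ge\ c(\beta)\,\frac T{\sqrt n}\sqrt{\min\Big\{T,\ \beta^{-k},\ \Big(1+\frac k{\log T}\Big)\log n\Big\}}.$$

The instances of Section 4.2 force an error of order $T\sqrt{L/n}$, and the three terms are the three limits on $L$. The first is the horizon. The second arises because accidental runs of zeros must be avoided, which costs coverage. The third arises because holding an alarm makes $W$ exponentially large in the number of slots. This is affordable only because alarms become rarer as $n$ grows.

The next result shows that no other construction in this class does substantially better.

**Theorem 2.** *Let $\pi$ have memory $k$, let Assumptions 1 and 2 hold, and let $n\ge T^7$. Then Algorithm 1 has root mean squared error $\lesssim T\sqrt{\Psi/n}$, where*
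$$\Psi=\min\Big\{T,\ \ \log(eC)\Big[\min\{\beta^{-k},(k+1)\log(Cn)\}+(k+1)\log^3T\Big]\Big\}.$$

The dependence on $C$ is logarithmic, which answers **Q3**. Combining the two theorems gives the minimax rate.

**Corollary 1.** *Fix $N,\beta,\sigma,C$ as in Theorem 1, and allow constants to depend on all four. Let $n\ge T^7$ and $\Psi_*=\min\{T,\beta^{-k},(k+1)\log n\}$. Then*
$$T\sqrt{\frac{\Psi_*}{n\log T}}\ \lesssim\ \mathfrak R_n(T,k)\ \lesssim\ T\sqrt{\frac{\Psi_*\log^3T}{n}}.$$
*In particular:*

*(a) For memoryless policies, $T/\sqrt n\lesssim\mathfrak R_n(T,0)\lesssim T\log^{3/2}T/\sqrt n$.*

*(b) If $n$ is at most a fixed power of $T$, the rate is $T\sqrt{(k+1)/n}$ up to powers of $\log T$.*

*(c) If $\log n\ge\min\{T,\beta^{-k}\}$ and $\beta^{-k}\ge\log^4T$, then, with no logarithmic gap,*
$$\mathfrak R_n(T,k)\asymp T\sqrt{\min\{T,\beta^{-k}\}/n}.$$

*Proof.* Use $k+1\le\min\{T,\beta^{-k}\}$ in Theorems 1 and 2. For (c), either $\beta^{-k}\ge T$, or $k\lesssim\log T$ and hence $(k+1)\log^3T\lesssim\beta^{-k}$. ∎

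Part (c) answers **Q1**. The error is exponential in the memory, and the base is set by the rarest logged action. The growth stops at $k=\log T/\log(1/\beta)$.

Parts (a)–(c) answer **Q2**. At polynomial sample sizes, a policy with polylogarithmic memory keeps the MDP rate up to logarithms. When $\log n\ge T$, logarithmic memory is as hard as the full history. In between, for $k=\lceil\log T/\log(1/\beta)\rceil$, the normalized error $\sqrt n\,\mathfrak R_n/T$ equals $\sqrt{\min\{T,\log n\}}$ up to powers of $\log T$.

This shows how far the bounds of Kuang et al. (2025) can be improved on our class. In their Theorem 2, the factor $(|\mathcal O||\mathcal A|)^{T/2}$ can be replaced by a constant, and the remaining $T^{1.5}$ cannot be lowered. In their Corollary 1, $T^{1.5}$ can be lowered to $T\log^{3/2}T$ without their Assumption 3.

## 6 Conclusion

For well-conditioned confounded POMDPs with separated states and second-moment coverage, we have determined the minimax cost of policy memory up to powers of $\log T$. A finite window can store information in its own actions, and the coverage condition limits how long it can do so.

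We have not determined the dependence on $N$ and $\sigma$, or whether the logarithms and the requirement $n\ge T^7$ can be removed. Our hard instances have very large importance ratios on rare events. Theorem 1 therefore does not cover the smaller class in which the ratio functions are also uniformly bounded.

---

Appendix A proves Theorem 1, and Appendix B proves Theorem 2. Both use the factorization
$$\mathbf J_{t,a}=B_t\operatorname{diag}(\pi_t^b(a\mid\cdot))\,\mathcal T_t,\qquad B_t(z,s)=\mathbb P(Z_t=z,S_t=s).\tag{2}$$

## A Proof of Theorem 1

Constants in this section depend only on $\beta$. Let $K\le L/d+1$ be the number of slots in Section 4.2. Suppose for now that
$$jd+1\le k,\qquad K\le K_*:=\min\Big\{\beta^{1-j},\ \frac{\log n}{12\log(1/\beta)}\Big\}.\tag{3}$$
Since $L\le T\le\sqrt n$, we have $\varepsilon L\le n^{-1/4}/8$. Hence
$$\varepsilon L\,\beta^{-3K}\le1/8.\tag{4}$$

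### A.1 Verifying Assumption 1

Part (a) holds because $(1-\beta)/4\ge\beta$. For (c), the reward following action $1$ separates the states at clear and payoff steps. At blurred steps, the probability of $(A_t,S_{t+1})=(1,1)$ is $0$, $3(1-\beta)/8$ and $3(1-\beta)/4$ in states $-1$, $0$ and $1$.

For (b), we bound the factors in (2). At a blurred step, $\mathcal T_t$ is within $\sqrt{3/2}\,\varepsilon$ in operator norm of a symmetric matrix with eigenvalues $1,\frac12,-\frac12$. At other steps it is the identity.

For $B_t$, it suffices to find three disjoint $Z_t$-events whose matrix of joint probabilities with $S_t$ has smallest singular value $\gtrsim1$.

- At $t=1$ and after a payoff step, the previous observation equals $S_t$, and each value has probability at least $\beta$.
- After a clear step, use the three values of $A_{t-1}$. The conditional law of $S_t$ given $A_{t-1}$ is within $\sqrt6\,\varepsilon<1/3$ of the identity in operator norm.
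- After a blurred step, use $\{A_{t-1}=0\}$ and $\{O_{t-1}=\pm1,A_{t-1}\ne0\}$. The matrix has one diagonal block $(\beta)$ and one block $xI+x'\mathbf 1\mathbf 1^\top$, where $x'\ge0$ and $x=\frac{1-\beta}2\mathbb P(S_{t-1}=1)\ge(1-\beta)^2/4$.

Thus Assumption 1 holds with some $\sigma_0(\beta)>0$.

### A.2 Verifying Assumption 2

Let $\pi^\circ$ be the target policy with the hold rule deleted. It agrees with $\pi$ until the first alarm.

Write $\ell_t$ as (target/default) times (default/behavior). The second factor is $1$ unless a leak has just occurred, and then it is at most $2$. The first factor is $1/(1-\beta)$ at an avoiding slot, $1/\beta$ at a holding slot, and $1$ otherwise. Hence, under $\pi$,
$$W\le2^{N_{\rm leak}}(1-\beta)^{-N_{\rm av}}\beta^{-K\mathbf 1\{\text{alarm}\}},$$
where $N_{\rm leak}$ counts leaks and $N_{\rm av}$ counts avoiding slots. We bound the third moment of each factor.

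Each of $L/2$ steps leaks with conditional probability at most $2\varepsilon$. So $\mathbb E^\pi8^{N_{\rm leak}}\le e^{7\varepsilon L}$.

An alarm has probability at most $\varepsilon L$. By (4), the last factor has third moment at most $1+1/8$.

We may bound $N_{\rm av}$ under $\pi^\circ$, since $\pi$ never avoids after an alarm. Distinct avoiding slots are preceded by disjoint runs of $j-1$ zeros, and each slot action is $0$ with conditional probability at most $\beta$. Therefore $\mathbb E^{\pi^\circ}\binom{N_{\rm av}}i\le\binom Ki\beta^{(j-1)i}$. As $(1-\beta)^{-3}<2$, summing over $i$ gives
$$\mathbb E^\pi(1-\beta)^{-3N_{\rm av}}\le(1+\beta^{j-1})^K\le e.$$

Hölder's inequality now yields, in both models,
$$\mathbb E[W^2]=\mathbb E^\pi[W]\le\exp\{\tfrac13(\tfrac78+1+\tfrac18)\}<2.$$

### A.3 Bounding the divergence

The state is observed at every step that is not blurred, and rewards at blurred steps are independent fair signs. The two data laws therefore differ only in the law of $(O_t,A_t,O_{t+1})$ given $A_{t-1}=0$, for blurred $t$.

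Write $F^s$ for the law of $(A_t,S_{t+1})$ in state $s$. By (1), this conditional law is as follows.

| | $O_t=0$ | $O_t=o\in\{\pm1\}$ |
|---|---|---|
| $\theta_0$ | $\varepsilon F^0$ | $\frac{1-\varepsilon}2F^0$ |
| $\theta_1$ | $\varepsilon F^0$ | $\frac{1-\varepsilon}2F^0+\frac\varepsilon2(F^o-F^0)$ |

The laws agree exactly on the rare flagged outcomes. Since $|F^o-F^0|\le F^0$, their $\chi^2$-divergence is at most $\varepsilon^2/(1-\varepsilon)\le2\varepsilon^2$. By the chain rule, the Kullback–Leibler divergence between the two samples is at most $nL\varepsilon^2=1/64$.

### A.4 Separating the values

At clear steps the target treats the actions $\pm1$ symmetrically, so all rewards up to time $L+1$ have mean zero. Consequently
$$\mathcal V(\pi)=(T-L-1)\big[\beta+(1-\beta)\,\mathbb P^\pi(\text{alarm})\big].$$

We compute the alarm probability under $\pi^\circ$. Under that policy, the conditional probability of $A_t=0$ is $\beta$ or $0$, according to the earlier pattern of zero actions alone. This pattern has the same law in both models and can be drawn in advance.

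Call a blurred step *eligible* if $A_{t-1}=0\ne A_t$, and let $N_{\rm el}\le L/2$ count such steps. A step is avoiding with probability at most $\beta$, so $\mathbb E^{\pi^\circ}N_{\rm el}\ge\beta(1-\beta)^2L/2$.

At an eligible step, $A_t$ is a fair sign independent of $(S_t,O_t)$, and the flag has probability $\varepsilon$. Under $\theta_0$ the flagged state is $0$, so $S_{t+1}=A_t$ with probability $3/4$. Under $\theta_1$ the flagged state is a fair sign, so this probability is $1/2$. Given the pattern, eligible steps raise alarms independently. The alarm probabilities thus differ by
$$\mathbb E^{\pi^\circ}\big[(1-\tfrac\varepsilon2)^{N_{\rm el}}-(1-\tfrac{3\varepsilon}4)^{N_{\rm el}}\big]\ge\tfrac\varepsilon8\,\mathbb E^{\pi^\circ}N_{\rm el}\gtrsim\varepsilon L,$$
where we used $\varepsilon L\le1$. The values differ by $\gtrsim T\sqrt{L/n}$.

By Pinsker's inequality, the two samples have total variation distance below $1/2$. Any estimator therefore misses by half the value gap, with probability at least $1/4$, in one of the models. We conclude that $\mathfrak R_n(T,k)\gtrsim T\sqrt{L/n}$.

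### A.5 Choosing the parameters

Let $\Psi_-$ be the minimum in Theorem 1. Suppose first that $\Psi_-$ exceeds a sufficiently large constant. Then $k\ge3$, and $T$ and $\log n$ are large. Set
$$j=\min\Big\{k-1,\ 1+\Big\lceil\frac{\log T}{\log(1/\beta)}\Big\rceil\Big\},\qquad d=\Big\lfloor\frac{k-1}j\Big\rfloor.$$
Then $\beta^{1-j}\ge\min\{T,\beta^{2-k}\}$ and $d\gtrsim1+k/\log T$. The largest even $L\le\min\{T/2-1,\ d(K_*-1)\}$ satisfies (3) and $L\gtrsim\Psi_-$, as required.

If $\Psi_-$ is at most that constant, make every step a payoff step and use the memoryless target $b_0$. Let $O_0=S_1$, and let $\mathbb P(S_1=0)$ be $1/3$ or $1/3+1/(8\sqrt n)$, with the two signs equally likely. Both assumptions hold, the sample divergence is below $1/10$, and the values differ by $T/(8\sqrt n)$. The same testing argument completes the proof. ∎

## B Proof of Theorem 2

### B.1 Additional notations

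Fix a reference model $\theta\in\Theta_\pi$. Let $\mathcal F_t$ be generated by all variables before step $t$, together with $S_t$. Let $d_t$ and $d_t^\pi$ be the laws of $S_t$ under the behavior and target policies, and put $\lambda=\log(eC)$.

By (2) and Assumption 1, $\mathcal T_t^{-1}$ and the left inverse $B_t^\dagger$ are bounded. Moreover,
$$\mathbb P(S_t=s,A_t=a)\gtrsim1\quad\text{for all }t,s,a.\tag{5}$$
The bounded statistics $e_{t,s}=\mathcal T_t^{-1}(O_t,s)$ and $q_{t,s}=B_t^\dagger(s,Z_t)$ satisfy
$$\mathbb E[e_{t,s}\mid S_t=u]=\mathbb E[q_{t,s}\mathbf 1\{S_t=u\}]=\mathbf 1\{u=s\}.$$
We set $e_{T+1,s}=1$.

A *direction* is $\dot\theta=(\dot\nu,\dot{\mathcal T}_t,\dot F_t)$, where $\dot\nu$ and all rows of the matrices sum to zero. Put $\Omega_t=\dot{\mathcal T}_t\mathcal T_t^{-1}$, whose rows also sum to zero, and $\Omega_{T+1}=0$. The symbol $\partial$ denotes the derivative at $\theta$ along $\dot\theta$. For a fixed statistic $\Phi$ of an observed episode, $\partial\Phi$ means the derivative of its expectation.

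The *cost* of a linear functional $\mathcal L$ of $\dot\theta$ is
$$\|\mathcal L\|_*=\inf\big\{(\mathbb E\Phi^2)^{1/2}+\|\Phi\|_\infty/T:\ \partial\Phi=\mathcal L\text{ in all directions}\big\}.$$
It obeys the triangle inequality. A functional is *local at time $t$ of size $c$* if it combines the entries of $\Omega_t$ and $\dot F_t$, and of $\dot\nu$ when $t=1$, with coefficients at most $c$ in absolute value.

### B.2 Two bounds on the cost

**Lemma 1.** *If $\mathcal L_t$ is local at time $t$ of size $c_t$, then $\|\sum_t\mathcal L_t\|_*^2\lesssim\sum_tc_t^2$.*

*Proof.* For $y=(a,r,s')$, define
$$\xi_t^{s,\tilde s,y}=q_{t,s}\,e_{t,\tilde s}\big[\mathbf 1\{A_t=a,R_t=r\}\,e_{t+1,s'}-F_t(\tilde s,y)\big].\tag{6}$$
The three factors are independent given $S_t$. The product of the last two has conditional mean zero given $\mathcal F_t$. The product rule gives
$$\partial\xi_t^{s,\tilde s,y}=\Omega_t(s,\tilde s)[F_t(s,y)-F_t(\tilde s,y)]+\mathbf 1\{s=\tilde s\}\Big[\dot F_t(s,y)+\sum_uF_t(s,(a,r,u))\,\Omega_{t+1}(u,s')\Big].$$

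By Assumption 1(c), each off-diagonal entry of $\Omega_t$ is the derivative of a bounded multiple of one $\xi_t$. Zero row sums give the diagonal entries. Taking $s=\tilde s$ then represents $\dot F_t$ by bounded combinations of the statistics $\xi_t$ and $\xi_{t+1}$. Also,
$$\dot\nu(o,s)=\partial[\mathbf 1\{O_0=o\}e_{1,s}]-\sum_u\nu(o,u)\Omega_1(u,s).$$

Thus $\sum_t\mathcal L_t=\partial(\Phi_0+\sum_{t\ge1}\Phi_t)$, where $|\Phi_0|\lesssim c_1$ and $|\Phi_t|\lesssim c_{t-1}+c_t$, with $c_0=0$. Each $\Phi_t$ with $t\ge1$ is $\mathcal F_{t+2}$-measurable and has mean zero given $\mathcal F_t$. Terms at distance at least two are therefore orthogonal, which gives the $L^2$ bound. The supremum norm is $\lesssim(T\sum_tc_t^2)^{1/2}$. ∎

Lemma 1 pays for every step with a large coefficient. The next lemma avoids this for transitions that change a slowly varying function of the state, because such transitions can be detected from longer stretches of data.

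**Lemma 2.** *Let $f_1,\dots,f_{T+1}$ be functions of the state with $|f_t|\lesssim1$, and put $\delta_t^2=\mathbb E[f_{t+1}(S_{t+1})-f_t(S_t)]^2$. If $|c_t(s,y)|\le|f_{t+1}(s')-f_t(s)|$ for all $y=(a,r,s')$, then*
$$\Big\|\sum_{t,s,y}c_t(s,y)\dot F_t(s,y)\Big\|_*^2\lesssim\log^3T\,\Big(1+\sum_t\delta_t^2\Big).$$

*Proof.* In this proof, $L=\lceil c\log T\rceil$ for a sufficiently large constant $c$. Lemma 1 handles the $O(L)$ terms with $t\le L$ or $t\ge T-L$. For the others, fix $(s,y)$ by the triangle inequality.

Put $g_t=|f_{t+1}(s')-f_t(s)|$, omit times with $g_t=0$, and define
$$\epsilon_t=\min\Big\{1,\ \frac1T+\frac L{g_t^2}\sum_{|i-t|\le L}\delta_i^2\Big\}.$$
Then
$$\sum_tg_t^2\epsilon_t\lesssim1+L^2\sum_t\delta_t^2.\tag{7}$$

**Two tests.** Fix $t$. Between $f_t(s)$ and $f_{t+1}(s')$ there is an open interval of length at least $g_t/(2N)$ containing no value of $f_t$ or $f_{t+1}$. Let $\varphi$ be continuous, linear on this interval and constant on each side, with $\varphi(f_t(s))=0$ and $\varphi(f_{t+1}(s'))=1$.

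Put $Y_i=\varphi(f_i(S_i))$. Then $Y_t,Y_{t+1}\in\{0,1\}$. By Cauchy–Schwarz, $\mathbb E(Y_i-Y_t)^2\lesssim\epsilon_t$ for $t-L\le i\le t+L+1$.

Given the hidden path, the statistics $\hat Y_i=\sum_u\varphi(f_i(u))e_{i,u}$ are independent and bounded, with means $Y_i$. Define
$$\chi^-=\mathbf 1\Big\{\frac1L\sum_{i=t-L}^{t-1}\hat Y_i<\frac12\Big\},\qquad\chi^+=\mathbf 1\Big\{\frac1L\sum_{i=t+2}^{t+L+1}\hat Y_i>\frac12\Big\}.$$
Hoeffding's and Markov's inequalities show that
$$1-\chi^-=Y_t=Y_{t+1}=\chi^+\quad\text{with probability }1-O(\epsilon_t).\tag{8}$$
By (5), this also holds given any value of $S_t$ or of $S_{t+1}$.

**Removing the bias.** Let
$$\alpha_u=\mathbb E[q_{t,s}\chi^-\mathbf 1\{S_t=u\}]-\mathbf 1\{u=s\},\qquad p=\mathbb P(\chi^+=0\mid S_{t+1}=s').$$
Replacing $\chi^-$ by $1-Y_t$ would make $\alpha_u$ zero. So (8) gives $|\alpha_u|+p\lesssim\epsilon_t$. The statistics
$$\tilde q=q_{t,s}\chi^--\sum_u\alpha_uq_{t,u},\qquad\tilde e=e_{t+1,s'}(\chi^++p)$$
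satisfy $\mathbb E[\tilde q\mathbf 1\{S_t=u\}]=\mathbf 1\{u=s\}$ and $\mathbb E[\tilde e\mid S_{t+1}=u]=\mathbf 1\{u=s'\}$ exactly. Set
$$\zeta_t=\tilde q\,e_{t,s}\big[\mathbf 1\{A_t=a,R_t=r\}\,\tilde e-F_t(s,y)\big].$$
This statistic is bounded, is $\mathcal F_{t+L+2}$-measurable, and has mean zero given $\mathcal F_t$.

By (8), $F_t(s,y)\lesssim\epsilon_t$ and $\mathbb P(\chi^-\chi^+=1)\lesssim\epsilon_t$. Hence $|\zeta_t|\lesssim\chi^-\chi^++\epsilon_t$ and $\mathbb E\zeta_t^2\lesssim\epsilon_t$. It follows that
$$\mathbb E\Big(\sum_tc_t\zeta_t\Big)^2\lesssim L\sum_tg_t^2\epsilon_t,\qquad\Big\|\sum_tc_t\zeta_t\Big\|_\infty\lesssim T.\tag{9}$$

**The derivative.** As in Lemma 1,
$$\begin{aligned}\partial\zeta_t=\dot F_t(s,y)&+\sum_uF_t(s,(a,r,u))\big[\mathbb P(\chi^+=1\mid S_{t+1}=u)+p\big]\Omega_{t+1}(u,s')\\&+F_t(s,y)\,\partial\,\mathbb P(\chi^+=1\mid S_{t+1}=s').\end{aligned}$$
The second term is local of size $O(\epsilon_t)$. Indeed, by (8), its first factor is $O(\epsilon_t)$ when $\varphi(f_{t+1}(u))=1$, and its bracket is $O(\epsilon_t)$ otherwise. The third term is a sum of local functionals of size $O(F_t(s,y))$ at times $t+1,\dots,t+L+1$.

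By (5), $g_t^2F_t(s,y)\lesssim\delta_t^2$. After multiplying by $c_t$ and summing over $t$, Lemma 1 bounds the squared cost of these two terms by a constant times $\sum_tg_t^2\epsilon_t^2+L^2\sum_t\delta_t^2$. Combining this with (7) and (9) proves the claim. ∎

### B.3 Slowly varying functions from coverage

Let $V_t(s,h)$ be $1/T$ times the expected reward from time $t$ onward when $\pi$ is run from $(s,h)$. This is defined even for pairs of probability zero. Abbreviate $V_t=V_t(S_t,H_{t-1})$. For $t>T$, set $V_t=0$ and $\ell_t=1$. Define
$$U_t(s)=\mathbb E[V_{t+k}\mid S_t=s],\qquad w_t=\sqrt{d_t^\pi/d_t},\qquad f_t=w_tU_t.$$
Because $\pi$ has memory $k$, the variable $V_{t+k}$ does not depend on the history before time $t$. All three functions are bounded, and $|U_t|\le(T+1-t)/T$.

The process $M_t=V_t+T^{-1}\sum_{i<t}R_i$ is a martingale under $\pi$, bounded by $1$. Put $\kappa_t=\mathbb E^\pi\log\ell_t\ge0$ and $D_t=\mathrm{KL}(d_t^\pi\|d_t)$. For $t\le T$, define
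$$\gamma_t=2\kappa_t+D_t-D_{t+1}+\mathbb E^\pi(M_{t+1}-M_t)^2+1/T.$$
Set $\gamma_t=0$ for $t>T$, and write $\Gamma(i,v)=\sum_{i\le t<v}\gamma_t$.

The chain rule gives $D_{t+1}\le D_t+\kappa_t$, so $\gamma_t\ge\kappa_t+\mathbb E^\pi(M_{t+1}-M_t)^2+1/T$. Jensen's inequality gives $\sum_t\kappa_t\le\log\mathbb E^\pi W\le\log C$. Since $D_1=D_{T+1}=0$,
$$\sum_t\gamma_t\le2\lambda.\tag{10}$$

Let $\mathbb Q_i$ be the law that follows $\pi$ before time $i$ and $\pi^b$ from time $i$ onward. On $\mathcal F_v$ we have $\mathrm{KL}(\mathbb P^\pi\|\mathbb Q_i)=\sum_{i\le t<v}\kappa_t$. Recall that $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$ and $q\le2p+2(\sqrt p-\sqrt q)^2$. Hence every bounded $\mathcal F_v$-measurable $X$ satisfies
$$\mathbb E_{\mathbb Q_i}X^2\lesssim\mathbb E^\pi X^2+\Gamma(i,v).\tag{11}$$
Orthogonality of martingale increments gives $\mathbb E^\pi(V_v-V_i)^2\lesssim\Gamma(i,v)$. By (11) and conditional Jensen, for $v\ge i$,
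$$\mathbb E_{\mathbb Q_i}(V_v-V_i)^2\lesssim\Gamma(i,v),\qquad\mathbb E_{\mathbb Q_i}(U_v(S_v)-V_i)^2\lesssim\Gamma(i,v+k).\tag{12}$$

**Lemma 3.** *For $g\in\{w,f\}$ and $i\le v\le T+1$, we have $\mathbb E[g_v(S_v)-g_i(S_i)]^2\lesssim\Gamma(i,v+k)$.*

*Proof.* Let $p^\pi$ and $p^b$ be the target and behavior laws of $(S_i,S_v)$. The law of this pair under $\mathbb Q_i$ is $w_i^2p^b$. Therefore
$$\mathrm{KL}(p^\pi\|w_i^2p^b)\le\sum_{i\le t<v}\kappa_t,\qquad\mathrm{KL}(p^\pi\|w_v^2p^b)=\mathrm{KL}(p^\pi\|w_i^2p^b)+D_i-D_v.$$
The triangle inequality for the Hellinger distance proves the claim for $w$.

By (12), $\mathbb E[w_i(S_i)^2(U_v(S_v)-U_i(S_i))^2]\lesssim\Gamma(i,v+k)$. The claim for $f$ follows from the identity
$$w_i(s)[U_v(s')-U_i(s)]=[f_v(s')-f_i(s)]-U_v(s')[w_v(s')-w_i(s)].\tag{13}$$
∎

### B.4 Bounding the effect of memory

It remains to control how much the value depends on the window, including windows that the target almost never sees. Define
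$$\eta_t=\max_{s,h}w_t(s)\,|V_t(s,h)-U_t(s)|.$$

**Lemma 4.** $\sum_t\eta_t^2\lesssim\beta^{-k}\lambda$.

*Proof.* Fix $t,s,h$ with $w_t(s)>0$. Generate $k$ steps by running $\pi$ from $(s,h)$. Then replace $h$ by an independent draw of $H_{t-1}$ from $\mathbb P^\pi(\cdot\mid S_t=s)$. Call the resulting law $\mathbb Q'$, and evaluate $V_i$ and $\ell_i$ on the spliced history.

On the first $j$ steps, $\mathbb Q'$ has density at most $\beta^{-j}$ relative to $\mathbb Q_t(\cdot\mid S_t=s)$. The replacement does not change $V_{t+k}$, so
$$|V_t(s,h)-\mathbb E_{\mathbb Q'}V_{t+k}|\le\min\{k,T+1-t\}/T\le\Gamma(t,t+k)^{1/2}.$$
By (5) and (12), we also have $w_t(s)|\mathbb E_{\mathbb Q'}V_t-U_t(s)|\lesssim\Gamma(t,t+k)^{1/2}$.

Put $x_j=\prod_{i=t}^{t+j-1}\min\{1,\ell_i\}$, with $x_0=1$. Then
$$|V_{t+k}-V_t|\le\sum_{j=1}^kY_j,\qquad Y_j=x_j|V_{t+j}-V_{t+j-1}|+2(x_{j-1}-x_j).$$
Let $i=t+j-1$. Since $x_j^2\le\ell_t\cdots\ell_i$, and likewise for $x_{j-1}$, a change of measure gives
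$$\mathbb E_{\mathbb Q_t}Y_j^2\lesssim\mathbb E^\pi(V_{i+1}-V_i)^2+\mathbb E_{\mathbb Q_i}(1-\ell_i)_+^2\lesssim\gamma_i.$$
The last step uses $(1-\ell)_+^2\le4(1-\sqrt\ell)^2$ and the Hellinger bound above.

The density bound, Cauchy–Schwarz and (5) now give $w_t(s)\,\mathbb E_{\mathbb Q'}Y_j\lesssim\beta^{-j/2}\gamma_{t+j-1}^{1/2}$. Thus
$$\eta_t\lesssim\Gamma(t,t+k)^{1/2}+\sum_{j=1}^k\beta^{-j/2}\gamma_{t+j-1}^{1/2}.$$
Minkowski's inequality and (10) finish the proof. ∎

The bound involving $\log n$ needs the following fact about chains satisfying (5).

**Lemma 5.** *Let $g\in\{w,f\}$ and $t\le v\le T+1$. Start in any state $s$ at time $t$, and choose actions by any rule based on the past. For every random time $\tau\in[t,v]$, the expectation of $|g_\tau(S_\tau)-g_t(s)|$ is $\lesssim\Gamma(t,v+k)^{1/2}$.*

*Proof.* Put $\bar g_i(u)=\mathbb E[g_v(S_v)\mid S_i=u]$ and $Y_i=\bar g_i(S_i)$. By (5) and Lemma 3, $\max_u|\bar g_i(u)-g_i(u)|\lesssim\Gamma(t,v+k)^{1/2}$ for $t\le i\le v$. It therefore suffices to bound the expected value of $\sum_{i=t}^{v-1}|Y_{i+1}-Y_i|$. By (5), its value under any rule is at most a constant times its value under the behavior policy.

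Under the behavior policy, $Y$ is a martingale. Let $(S',Y')$ be an independent copy. Conditional Jensen, applied separately on $\{S_i=S_i'\}$ and its complement, gives
$$\begin{aligned}\mathbb E|Y_{i+1}-Y'_{i+1}|-\mathbb E|Y_i-Y_i'|&\ge\mathbb E\big[\mathbf 1\{S_i=S_i'\}\,|Y_{i+1}-Y'_{i+1}|\big]\\&\ge\min_ud_i(u)\ \mathbb E|Y_{i+1}-Y_i|.\end{aligned}$$
The left side telescopes to at most $2\mathbb E|Y_v-Y_t|$, which is $\lesssim\Gamma(t,v+k)^{1/2}$. ∎

**A stopped return.** Let $k\ge1$ and $m=\lceil\log_2(2CnT)\rceil$. Divide time into blocks of $k$ steps, and collect the blocks into groups of $m$.

At the end of each complete block $I$, *mark* it with probability $\min\{1,1/\ell_I\}$, where $\ell_I=\prod_{t\in I}\ell_t$. If a complete group has no mark, stop at the next time $\tau$, and replace the remaining normalized return by $U_\tau(S_\tau)$. The marking rule and $U$ are frozen at the reference model $\theta$.

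Let $\tilde\psi(\theta')$ be the expected stopped return under $\pi$ in a model $\theta'$. Let $\tilde V_t$ be the expected remaining stopped return in the reference model. It is a function of $S_t$ and the past, evaluated before marking a block that has just ended. Define $\tilde\eta_t$ like $\eta_t$, with $\tilde V_t$ in place of $V_t$ and the maximum taken over all unstopped pasts.

**Lemma 6.** *Let $n\ge T$. There is a constant $c>0$ such that $|\tilde\psi(\theta')-\psi(\theta')|\le2/n$ for all $\theta'\in\Theta_\pi$ with $\|\theta'-\theta\|_\infty\le c/T$. Moreover, $\sum_t\tilde\eta_t^2\lesssim mk\lambda$.*

*Proof.* For small $c$, any product over distinct steps of the ratios of the two behavior policies is at most $2$. Hence $\mathbb E_{\theta'}\prod_I\ell_I\le2$ for the blocks $I$ of one group. Use $(1-1/\ell)_+^2\le\ell/4$, Cauchy–Schwarz and Assumption 2 for $\theta'$. The probability that the group has no mark is
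$$\mathbb E^\pi_{\theta'}\prod_I(1-1/\ell_I)_+\le\sqrt C\,\Big(4^{-m}\,\mathbb E_{\theta'}\prod_I\ell_I\Big)^{1/2}\le\sqrt{2C}\,2^{-m}.$$
So some group is unmarked with probability at most $1/n$. This proves the first claim.

For the second claim, run $\pi$ from state $s$ and any unstopped past at time $t$. Write $\mathbb E^\circ$ for expectation under this run. Let $\mathcal G$ be the event that it completes a marked block beginning at or after $t$. On $\mathcal G$, let $\tau$ be the starting time of the first such block. Otherwise, let $\tau$ be the stopping time or $T+1$. In both cases $\tau\le v:=\min\{t+2mk,T+1\}$.

After a marked block starting at $i$, the current group cannot cause a stop. The remaining stopped value $V^\circ_{i+k}$ then depends only on $S_{i+k}$ and the pairs in that block. The rewards collected up to this point contribute at most $\Gamma(t,v+k)^{1/2}$. By (13) and Lemma 5,
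$$w_t(s)|\tilde V_t-U_t(s)|\lesssim\Gamma(t,v+k)^{1/2}+\mathbb E^\circ\big[\mathbf 1_{\mathcal G}\,w_\tau(S_\tau)\,|V^\circ_{\tau+k}-U_\tau(S_\tau)|\big].$$

Given any past, a block together with its being marked has density $\min\{\ell_I,1\}\le1$ relative to the behavior law. By Cauchy–Schwarz and (5), the square of the last term is at most a constant times
$$\sum_i\mathbb E_{\mathbb Q_i}\big[V^\circ_{i+k}-U_i(S_i)\big]^2,$$
where $i$ ranges over the starts of complete blocks in $[t,v]$.

The difference $|V^\circ_{i+k}-V_{i+k}|$ is at most twice the conditional probability that a later group is unmarked. Hence $\mathbb E^\pi(V^\circ_{i+k}-V_{i+k})^2\lesssim1/n\le\Gamma(i,i+k)$. By (11) and (12), each summand is $\lesssim\Gamma(i,i+k)$.

Thus $\tilde\eta_t^2\lesssim\Gamma(t,t+(2m+1)k)$. Summing over $t$ and using (10) proves the claim. ∎

### B.5 Constructing the correction

**Proposition 1.** *Let $n\ge T$ and $\theta\in\Theta_\pi$. There is a statistic $\Phi$ such that $\partial\Phi$ equals $\partial\psi$ or $\partial\tilde\psi$ in all directions, and*
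$$(\mathbb E\Phi^2)^{1/2}+\|\Phi\|_\infty/T\lesssim\sqrt\Psi.$$

*Proof.* The product rule gives
$$\partial\psi=\sum_{o,s}\dot\nu(o,s)V_1(s)+\sum_{t,s,o,y}\Lambda_t(s,o,y)\ \partial\big[\mathcal T_t(s,o)P_t(r,s'\mid s,a)\big],$$
where
$$\Lambda_t(s,o,y)=\mathbb E^\pi\Big[\mathbf 1\{S_t=s\}\,\pi_t(a\mid o,H_{t-1})\Big(\frac rT+V_{t+1}\big(s',(H_{t-1},o,a)\big)-U_t(s)\Big)\Big].$$
We may drop past rewards and subtract $U_t(s)$ because the derivative of a probability kernel has total mass zero. Since $|\Lambda_t|\lesssim1$, Lemma 1 gives $\|\partial\psi\|_*^2\lesssim T$.

For the other bounds, use $d_t^\pi(s)\le w_t(s)$ and (13):
$$|\Lambda_t(s,o,y)|\lesssim|w_{t+1}(s')-w_t(s)|+|f_{t+1}(s')-f_t(s)|+\eta_{t+1}+1/T.\tag{14}$$
Because $P_t=F_t/\pi_t^b$,
$$\partial[\mathcal T_tP_t]=\frac{\mathcal T_t}{\pi_t^b}\,\dot F_t+\Big(\dot{\mathcal T}_t-\mathcal T_t\frac{\dot\pi_t^b}{\pi_t^b}\Big)P_t,\qquad\dot\pi_t^b(a\mid s)=\sum_{r,s'}\dot F_t(s,(a,r,s')).$$

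For the first term, split each coefficient in proportion to the terms of (14). Apply Lemma 2 to the parts bounded by increments of $w$ and $f$, and Lemma 1 to the rest. By Lemma 3 and (10), the expected squared increments of $w$ and $f$ sum to $O((k+1)\lambda)$.

In the second term, $\Lambda_t$ is averaged against $P_t(\cdot\mid s,a)$. By (5), (14) and Lemma 3, this term is local of size $\lesssim\Gamma(t,t+k+1)^{1/2}+\eta_{t+1}$.

Altogether,
$$\|\partial\psi\|_*^2\lesssim(k+1)\lambda\log^3T+\sum_t\eta_t^2.$$
The same calculation applies to $\tilde\psi$. One replaces $V$ by $\tilde V$ and $\eta$ by $\tilde\eta$, and restricts the expectation in $\Lambda_t$ to unstopped episodes.

Now apply Lemmas 4 and 6, noting that $m\lesssim\log(Cn)$, and take the smallest of the resulting bounds. For $k=0$, Lemma 4 alone suffices. ∎

### B.6 Bounding the estimation error

**Lemma 7.** *Suppose that $\theta,\theta'\in\Theta_\pi$ assign probabilities within $\rho$ to every value of every $X_t$. After relabeling the hidden states of $\theta'$ at each time, $\|\theta'-\theta\|_\infty\lesssim\rho$.*

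*Proof.* We may assume that $\rho$ is below a small constant. Put $G_t=\mathcal T_t'\mathcal T_t^{-1}$, with $G_{T+1}=1$. These matrices have bounded norms, bounded inverses and row sums equal to one. Define
$$K(u,y)=\sum_{u'}F_t'(u,(a,r,u'))\,G_{t+1}(u',s').$$

The means of $q_{t,s}e_{t,\tilde s}$ under $\theta'$ give $B_t^\dagger B_t'G_t=I+O(\rho)$. So $B_t^\dagger B_t'$ has a bounded inverse. The means of the statistics (6) give
$$\sum_u(B_t^\dagger B_t')(s,u)\,G_t(u,\tilde s)\,[K(u,y)-F_t(\tilde s,y)]=O(\rho).$$
Hence $G_t(u,\tilde s)[K(u,y)-F_t(\tilde s,y)]=O(\rho)$ for all $u,\tilde s,y$.

Each row $u$ of $G_t$ has an entry at least $1/N$, say in column $s(u)$. Then $K(u,\cdot)=F_t(s(u),\cdot)+O(\rho)$. By Assumption 1(c), all other entries in that row are $O(\rho)$. Since $G_t^{-1}$ is bounded, $s(\cdot)$ is a permutation.

After relabeling, $G_t=I+O(\rho)$ for all $t$. This gives the claim for $\mathcal T_t$ and $F_t$. The claim for $\nu$ follows from the law $\nu\mathcal T_1$ of $(O_0,O_1)$. ∎

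*Proof of Theorem 2.* Let $\theta^*$ be the true model, relabeled as in Lemma 7, and put $\Delta=\|\theta^*-\hat\theta\|_\infty$. There are $O(T)$ probabilities in step 2 of Algorithm 1. Hoeffding's inequality, a union bound and Lemma 7 give
$$\mathbb E\Delta^p\lesssim(\log T/n)^{p/2},\qquad p=1,4.$$

Condition on the first half of the data, and suppose that $\Delta\le c/T$. Along the segment from $\hat\theta$ to $\theta^*$, the episode law under either policy is a product of $O(T)$ probability kernels. Each kernel has first derivative $O(\Delta)$ and second derivative $O(\Delta^2)$, by Assumption 1(a). The first and second derivatives of the episode law therefore have total variation $O(T\Delta)$ and $O(T^2\Delta^2)$.

Taylor's theorem, Proposition 1 and Lemma 6 now give
$$\big|\psi(\hat\theta)+\mathbb E_{\theta^*}\Phi-\mathbb E_{\hat\theta}\Phi-\psi(\theta^*)\big|\lesssim\frac1n+\sqrt\Psi\,T^3\Delta^2,\qquad\mathbb E_{\theta^*}\Phi^2\lesssim\Psi\,(1+T^3\Delta).$$

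The event $\Delta>c/T$ has probability $O(T^4\,\mathbb E\Delta^4)$. On that event, the clipped normalized error is at most $2$. Since $\Psi\gtrsim1$, we obtain
$$\frac{\mathbb E(\widehat{\mathcal V}-\mathcal V(\pi))^2}{T^2}\lesssim\frac\Psi n\Big(1+T^3\sqrt{\frac{\log T}n}+\frac{T^6\log^2T}n\Big).$$
For $n\ge T^7$, the right side is $O(\Psi/n)$. ∎
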